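# The price of choosing the degree in local polynomial fit with asymmetric and one-sided windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function with a known bound is estimated at a fixed point from equidistant observations with Gaussian errors of known variance. An oracle chooses both the window and the degree of a local polynomial fit. We ask by what factor its variance must be multiplied before an estimator can match it. For bounded degree the factor is of order $\log n$. For unrestricted degree it depends on the shape of the windows. Under quadratic loss it is asymptotically $2\log n$, as for a local constant fit, if the longer arm of the window is at most $5+2\sqrt6$ times the shorter one. This ratio cannot be increased. For windows lying on a prescribed side of the point the factor is asymptotically $\log^2n/(16\log\log n)$. If the oracle may use both these windows and symmetric ones, it is $\frac12\log^2n$.

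*Key words and phrases.* Change-point, choice of degree, exact constant, local polynomial fit, oracle inequality, pointwise adaptation.

## 1. Introduction

A local polynomial fit has two tuning parameters, the window and the degree. We study their joint choice when $f(x_0)$ is to be estimated from

$$Y_i=f(X_i)+\xi_i,\qquad X_i=i/n,\quad i=0,\dots,n.\tag{1.1}$$

For a fixed degree, the choice of the window is well understood. The best window can be matched if its variance is multiplied by a logarithm [Goldenshluger and Nemirovski (1997)], and such a payment is unavoidable [Lepski (1990), Brown and Low (1996)]. Spokoiny (1998) allowed asymmetric windows, which can stop at a change-point. His bounds for nearly symmetric and for one-sided windows have the same form. Their constants depend on the degree, which is fixed in advance, and a bound on $|f|$ enters as a technical assumption.

We ask whether the two kinds of windows remain equally cheap when the degree is chosen too. They do not. For quadratic loss, a known bound on $|f|$ and unrestricted degree, the smallest possible factor in front of the oracle's variance is asymptotically as follows.

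| Windows available to the oracle | Factor |
|---|---|
| Two-sided, ratio of the arms at most $5+2\sqrt6$ | $2\log n$ |
| Two-sided, with a larger fixed ratio | $2c\log n$, with an explicit $c>1$ |
| Right-sided | $\log^2n/(16\log\log n)$ |
| Right-sided or symmetric | $\frac12\log^2n$ |

The bound on $|f|$ becomes essential: without it the factor is at least a power of $n$.

Data-driven degrees were proposed by Fan and Gijbels (1995) and Hall and Racine (2015). Exact constants in pointwise adaptation are known for scales of smooth and infinitely differentiable functions; see Lepski and Spokoiny (1997) and Lepski and Levit (1998). The recent local oracle bounds of Chatterjee, Goswami and Mukherjee (2024) concern a fixed degree.

Closest to our problem are three general theories. Cai and Low (2005) express the cost of adaptation between convex classes, up to constants, through between-class moduli of continuity. Much of our work amounts to computing such moduli. Goldenshluger and Lepski (2008) select from large families of kernels, and Juditsky and Nemirovski (2009) mimic an unknown filter. The last two bounds involve the bias of the oracle's kernel or filter at points around $x_0$, whereas we assume only boundedness outside the oracle's window. Our selection rule is a variant of that of Goldenshluger and Lepski, with different auxiliary estimators. To our knowledge, the dependence of the price on the shape of the windows has not been studied.

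Section 2 defines the price and the procedure. The results are stated in Section 3 and proved in Section 4.

### 1.1. The model assumptions

The errors in (1.1) are independent $\mathcal N(0,\sigma^2)$. The function $f$ belongs to the class $\mathcal F$ of all functions on $[0,1]$ with $|f|\le f_0$. The constants $\sigma$ and $f_0$ are fixed and known, and by rescaling we take $\sigma=1$. The point $x_0\in(0,1)$ is fixed; $x_0=0$ is allowed when all windows are right-sided. We move the origin to $x_0$. For a fixed $p\ge1$ the risk is

$$\mathcal R(\hat f,f)=\big(\mathbf E_f|\hat f-f(0)|^p\big)^{2/p}.$$

Throughout, $\ell=\log n$ and $n\to\infty$.

## 2. Estimation procedure

### 2.1. Preliminaries

A *window of shape* $a$ is an interval $U=[-ah,(1-a)h]$ inside the observation interval. It is *one-sided* if $a=0$ and *two-sided* if $0<a<1$. Let $\mathcal P_m$ be the polynomials of *order* $m$, that is, of degree less than $m$. With $L_j$ the Legendre polynomials, put

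$$\Delta_{m,U}(f)=\inf_{P\in\mathcal P_m}\sup_U|f-P|,\qquad \kappa_m(a)=\sum_{j<m}(2j+1)L_j^2(2a-1),\qquad v(m,U)=\frac{\kappa_m(a)}{n|U|}.$$

By (4.1) below, $v(m,U)$ is the asymptotic variance of the least squares estimator of $f(0)$ of order $m$ on $U$, as $m^3/(n|U|)\to0$. We have

$$1\le\kappa_m(a)\le\kappa_m(0)=m^2,\qquad \frac{\kappa_m(a)}m\to\frac1{\pi\sqrt{a(1-a)}}\quad(m\to\infty).\tag{2.1}$$

The limit is uniform on compact subsets of $(0,1)$, by Laplace's formula [Szegő (1975), Theorem 8.21.2].

Fix $a_0\in(0,1/2]$ and a nonempty closed set of shapes

$$A\subset A^*=\{0\}\cup[a_0,1-a_0].$$

Let $M=M_n\in\{1,2,\dots,\infty\}$ be an arbitrary sequence. A *model* is a pair $\mu=(m,U)$, where $m\le M$ and the shape of $U$ is in $A$.

**Definition 2.1.** A sequence $\Gamma_n$ is *sufficient* if for each $\eta>0$ there are a constant $C_\eta$ and estimators such that, for large $n$ and all $f\in\mathcal F$,

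$$\mathcal R(\hat f,f)\le\inf_\mu\big\{C_\eta\Delta_\mu^2(f)+(1+\eta)\Gamma_nv(\mu)\big\}.$$

It is *necessary* if for each $\eta>0$, all large $n$ and every estimator, there are a model $\mu$ and an $f\in\mathcal F$ with $\Delta_\mu(f)=0$ and $\mathcal R(\hat f,f)\ge(1-\eta)\Gamma_nv(\mu)$. A sequence with both properties is called the *price*.

Necessity concerns functions that are exactly polynomial on the window. So the price cannot be lowered by giving more weight to the approximation error.

### 2.2. The family of windows and orders

The procedure depends on $\varepsilon\in(0,1/10)$ and a number $\Gamma\ge\ell$. The constants $C_1,C_2,D$ used below are specified in Sections 4.1 and 4.2 and do not depend on $n$, $M$ or $\Gamma$.

By (2.1) we can choose $\delta\in(0,a_0)$ such that $(1+\delta)(1+\delta/a_0)\le1+\varepsilon$ and

$$\kappa_{m'}(a')\le(1+\varepsilon)\kappa_m(a)\quad\text{if } m'\le(1+\delta)m,\ \ |a-a'|\le\delta,\ \ a,a'\in A^*.\tag{2.2}$$

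Let $\bar A=A$ if $A=\{0\}$, and $\bar A=A\cup\{1/2\}$ otherwise. The finite family $\mathcal M$ consists of the pairs $\mu=(m,U)$ such that:

- the shape of $U$ lies in a fixed finite $\delta$-net of $\bar A$, and $|U|$ is an integer power of $1+\delta$;
- $m=\min\{M,\lfloor(1+\delta)^j\rfloor\}$ for some integer $j\ge0$;
- $\Gamma v(\mu)\le8f_0^2$ and $m\le D\log(1/v(\mu))$.

Put $\rho_\mu=\sqrt{\Gamma v(\mu)}$ and $\gamma=\varepsilon/(8+4C_2)$. We say that $f$ *fits* $\mu$ if $\Delta_\mu(f)\le\gamma\rho_\mu$. For $f\in\mathcal F$ and $\mu\in\mathcal M$, the best approximating polynomial is then bounded by $2f_0$ on $U$.

### 2.3. Local polynomial estimation

We use a taper of de la Vallée Poussin type. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[1+\delta,\infty)$.

Given an order $k$ and a window $W$ of shape $a$, map $W$ affinely onto $[-1,1]$, so that $0$ goes to $z=2a-1$. Let $\sum_j\hat c_jL_j$ be the least squares polynomial of order $\lfloor(1+\delta)k\rfloor$ on $W$. Set

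$$T_{k,W}=\sum_j\chi\big((j+1)/k\big)\,\hat c_jL_j(z).$$

### 2.4. A data-driven choice of the window and the order

Let $q=2$ if $A=\{0\}$, and $q=1$ otherwise. For $\mu=(m,U)$ and $\nu=(m',U')$ in $\mathcal M$ with $v(\mu)\ge v(\nu)$, write

$$v=v(\mu),\quad H=\log\frac1v,\quad u=\log\frac{v(\mu)}{v(\nu)},\quad W=U\cap U',\quad\omega=nv|W|.\tag{2.3}$$

Let $k$ be the smallest positive integer satisfying both of the conditions

$$k\ge m\ \text{ or }\ (C_1\omega/k^q)^k\le\sqrt v;\qquad\quad k\ge m'\ \text{ or }\ (C_1\omega e^{-u}/k^q)^k\le\sqrt v.\tag{2.4}$$

The auxiliary estimator is $T_{\mu\nu}=T_{k,W}$. Its order is high enough for either model, but it may be far below $\max(m,m')$. Let $s_{\mu\nu}$ be its standard deviation, and put

$$b=\sqrt{\log\ell},\quad t_{\mu\nu}^2=(1+\varepsilon)pu+b,\quad\rho_{\mu\nu}=\max(\rho_\mu,\rho_\nu),\quad\lambda_{\mu\nu}=t_{\mu\nu}s_{\mu\nu}+\tfrac\varepsilon2\rho_{\mu\nu}.$$

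All quantities indexed by a pair are extended by symmetry. Let $\hat\mu$ minimize over $\mathcal M$ the criterion

$$B(\mu)=\max\Big\{\varepsilon\rho_\mu,\ \max_{\nu\in\mathcal M}\big(|T_{\mu\mu}-T_{\mu\nu}|-\lambda_{\mu\nu}\big)\Big\}.$$

The estimator $\hat f$ is $T_{\hat\mu\hat\mu}$ truncated to $[-f_0,f_0]$.

## 3. Main results

The first statement reduces the upper bounds to deterministic inequalities. It holds for any linear auxiliary estimators with $T_{\mu\nu}=T_{\nu\mu}$.

**Proposition 3.1.** *Suppose that for large $n$ and all $\mu,\nu\in\mathcal M$,*

$$|\mathbf E_fT_{\mu\nu}-f(0)|\le\tfrac\varepsilon2\rho_{\mu\nu}\ \text{ if } f\in\mathcal F\text{ fits }\mu\text{ or }\nu,\qquad t_{\mu\mu}s_{\mu\mu}\le\tfrac\varepsilon2\rho_\mu,\tag{3.1}$$

$$t_{\mu\nu}s_{\mu\nu}\le\rho_{\mu\nu}.\tag{3.2}$$

*Then for large $n$, every $f\in\mathcal F$ and every model $\mu_0$,*

$$\mathcal R(\hat f,f)\le(1+\varepsilon)^{10}\big\{4\gamma^{-2}\Delta_{\mu_0}^2(f)+\Gamma v(\mu_0)\big\}.$$

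### 3.1. Two-sided windows

**Theorem 3.1.** *If $0\notin A$, the price is*

$$\Gamma_n=p\,c(A,M)\log n,\qquad c(A,M)=\sup_{a\in A,\ m\le M}\frac{\kappa_m(a)}{2m-1}.$$

*For $M\ge2$, we have $c(A,M)=1$ if and only if $(2a-1)^2\le2/3$ for all $a\in A$. Equivalently, the longer arm of each window is at most $5+2\sqrt6$ times the shorter one.*

**Discussion 3.1.** Since $c(A,1)=1$, the choice of the degree is free, even in the constant, up to an asymmetry of about $9.9$ to $1$. This covers the windows called symmetric in Spokoiny (1998), whose ratio is at most $2$.

### 3.2. One-sided windows

These are the windows available at a boundary or at a known change-point.

**Theorem 3.2.** *If $A=\{0\}$, the price is*

$$\Gamma_n=p\max_{1\le m\le M}\frac{m^2}{2m-1}\,(\log n-4m\log m).$$

*In particular, $\Gamma_n\sim pM^2(2M-1)^{-1}\log n$ for fixed $M$, and*

$$\Gamma_n\sim\frac{p\log^2n}{32\log\log n}\qquad\text{if }\ M\ge\frac{\log n}{8\log\log n}.$$

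**Discussion 3.2.** Already the choice between a constant and a line raises the price by one third. The variance of a fit grows quadratically in its order, but the price grows only linearly in $M$ and then saturates.

The lower bound uses two functions. One is a polynomial on a long window, which is hard to see on a short window and yet is comparatively large at $0$. The other agrees with it except on the short window, where it vanishes. Such a polynomial must be much larger away from $0$, as with superoscillations [Ferreira and Kempf (2006)]. The saturation comes from the bound $f_0$. If that bound is dropped and $M=\infty$, then $n^{1/10}$ is necessary for every $A$; see Section 4.6.

### 3.3. Windows of both kinds

**Theorem 3.3.** *Let $A$ contain $0$ and at least one other shape.*

(i) *There are constants $c,C>0$ such that $c\min(M,\log n)\log n$ is necessary and $C\min(M,\log n)\log n$ is sufficient.*

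(ii) *If $\{0,1/2\}\subset A\subset[0,1/2]$ and $M/\log n\to\infty$, the price is $\Gamma_n=\frac p4\log^2n$.*

**Discussion 3.3.** With unrestricted degree, the union of the two families has a price of larger order than either family alone. Informally, a polynomial of high degree behaves inside its window like a band-limited signal. To compare it with a one-sided rival, we must estimate it from one side only. This multiplies its variance by about $H=\log(1/v)$, as in the causal filtering formula of Yovits and Jackson (1955). The comparison costs a further factor $pu$. Since $H+u\le\log n$, the product is at most $\frac p4\log^2n$.

Left-sided and right-sided windows cannot both be admitted. The functions $f_0\mathbf 1(x\ge0)$ and $f_0\mathbf 1(x>0)$ differ in at most one observation, so no estimator is consistent for both.

## 4. Proofs

The positive constants $c,C$ may depend on $\varepsilon,A,a_0,f_0,x_0,p$. All $o(1)$ terms are uniform in the functions and models involved, and $n$ is large.

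### 4.1. Some technical results

**Lemma 4.1.** *Let $W$ have shape in $A^*$. Put $N=n|W|$ and $\|Q\|^2=|W|^{-1}\int_WQ^2$. For $Q\in\mathcal P_r$,*

$$\sup_W|Q|\le r\|Q\|,\qquad N^{-1}\sum_{X_i\in W}Q^2(X_i)=\big(1+O(r^3/N)\big)\|Q\|^2.\tag{4.1}$$

*If $k^4/N\to0$, then $T_{k,W}=\sum\alpha_iY_i$ is unbiased for $f\in\mathcal P_k$, and*

$$\sum\alpha_i^2\le(1+\varepsilon+o(1))\,v(k,W),\qquad\sum|\alpha_i|\le C_2.$$

**Proof.** The first part of (4.1) follows from $|L_j|\le1$. A Riemann mean differs from the integral mean by at most $C/N$ times the sum of the supremum and the total variation. Since $Q^2$ has at most $2r$ monotone pieces, the second part follows.

Let $r=\lfloor(1+\delta)k\rfloor$, $\chi_j=\chi((j+1)/k)$ and $K=\sum_j\chi_j(2j+1)L_j(z)L_j\in\mathcal P_r$. Then $T_{k,W}$ is the inner product of $K$ with the least squares polynomial, which gives unbiasedness. Moreover $\alpha_i=\tilde K(X_i)/N$, where $\tilde K\in\mathcal P_r$ represents the same functional in the discrete inner product. By (4.1), $\|\tilde K-K\|\le Cr^3N^{-1}\|K\|$. By (2.2), $\|K\|^2\le\kappa_r(a)\le(1+\varepsilon)\kappa_k(a)$. This proves the variance bound, and also

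$$\sum|\alpha_i|\le|W|^{-1}\int_W|K|+O(r^4/N).$$

The second-order Cesàro means $F_j$ of the series $\sum(2j+1)L_j(z)L_j(\cdot)$ are nonnegative on $[-1,1]$ [Fejér (1909)] and have mean value $1$. Three summations by parts give

$$K=\sum_{j<r}\binom{j+2}2(\chi_j-3\chi_{j+1}+3\chi_{j+2}-\chi_{j+3})F_j.$$

The third differences are $O(k^{-3})$, so the mean value of $|K|$ is bounded. □

We next use the Bernstein–Walsh inequality

$$|P(\zeta)|\le e^{(m-1)G_U(\zeta)}\sup_U|P|,\qquad P\in\mathcal P_m,\ \zeta\in\mathbb C.$$

For $U=[-h_1,h_2]$, the Green function is $G_U(\zeta)=|\operatorname{Im}\int_0^\zeta((s+h_1)(h_2-s))^{-1/2}ds|$. In particular, the supremum of $|P|$ grows by a factor of at most $(4|V|/|U|)^{m-1}$ from $U$ to an interval $V\supset U$.

For a two-sided $U$ with shape in $A^*$, the formula gives $G_U(\zeta)\le C|\zeta|/|U|$ everywhere, and

$$G_U(\zeta)\le(1+\varepsilon)|\operatorname{Im}\zeta|/\sqrt{h_1h_2},\qquad|\zeta|\le c|U|.\tag{4.2}$$

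For $U=[0,h]$, it gives $G_U(\zeta^2)=2|\operatorname{Im}\arcsin(\zeta/\sqrt h)|\le2|\zeta|/\sqrt h$ everywhere, and

$$G_U(\zeta^2)\le2(1+\varepsilon)|\operatorname{Im}\zeta|/\sqrt h,\qquad|\zeta|^2\le ch.\tag{4.3}$$

**Lemma 4.2.** (i) *There is a constant $C_1$ with the following property. Let $U$ have shape in $A^*$, and let $P\in\mathcal P_m$ satisfy $|P|\le2f_0$ on $U$. For every window $W\subset U$ and $k\ge1$,*

$$\Delta_{k,W}(P)\le\big(C_1\,n\,v(m,U)\,|W|/k^q\big)^k.$$

*This holds with $q=1$, and also with $q=2$ if $U$ is one-sided.*

(ii) *Let $F$ be entire and real on the real line.*

- *If $|F(\zeta)|\le e^{\Omega|\operatorname{Im}\zeta|}$ for $|\zeta|\le2w$, and $k\ge(1+\varepsilon)\Omega w$, then $\Delta_{k,[-w,w]}(F)\le Ce^{-ck}$.*
- *If $|F(\zeta^2)|\le e^{2\Omega|\operatorname{Im}\zeta|}$ for $|\zeta|^2\le4w$, and $k\ge(1+\varepsilon)\Omega\sqrt w$, then $\Delta_{k,[0,w]}(F)\le Ce^{-ck}$.*

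**Proof.** (i) Let $R=k^q/(nv(m,U))$. On $|\zeta|=R$ we have $mG_U\le Ck$, by (2.1) and the global bounds on $G_U$. If $|W|\le R/2$, Cauchy's estimates bound the Taylor remainder on $W$ by $4f_0e^{Ck}(|W|/R)^k$. Otherwise use $\Delta_{k,W}(P)\le2f_0\le2f_0(2|W|/R)^k$.

(ii) Choose $\tau>0$ with $\sinh\tau\le(1+\varepsilon/2)\tau$ and $\cosh\tau\le2$. Integration over the ellipse with semiaxes $w\cosh\tau$ and $w\sinh\tau$ bounds the $j$th Chebyshev coefficient of $F$ by $2\exp(\Omega w\sinh\tau-j\tau)$. Summing over $j\ge k$ gives the first claim. For the second, apply the first to $F(\zeta^2)$ with order $2k$ and take the even part of the approximant. □

**Lemma 4.3.** *We have $\kappa_m(a)\le2m-1$ for all $m$ if $z=2a-1$ satisfies $z^2\le2/3$. Otherwise $\kappa_2(a)>3$.*

**Proof.** We have $\kappa_2=1+3z^2$. Let $z=\cos\varphi$ with $0<\varphi\le\pi/2$ and $\sin^2\varphi\ge1/3$. We use Sonin's argument, as in Szegő (1975), Section 7.3.

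The function $y=\sqrt{\sin\varphi}\,L_m(\cos\varphi)$ solves $y''+Qy=0$ with $Q=(m+\frac12)^2+(2\sin\varphi)^{-2}$. Hence $y^2+y'^2/Q$ increases on $(0,\pi/2]$. Its value at $\pi/2$ is less than $2/(\pi m)$. Indeed, $L_m^2(0)<2/(\pi m)$ for even $m$, and $|L_m'(0)|=(m+1)|L_{m+1}(0)|$ for odd $m$.

In particular $L_m^2(z)\le1.11/m$. By convexity in $z^2$, $\kappa_3=1+3z^2+\frac54(3z^2-1)^2\le17/4$. So $\kappa_4\le17/4+2.6<7$.

The Christoffel–Darboux formula gives $\kappa_m=(1-z^2)L_m'^2(z)+m^2L_m^2(z)$, that is,

$$\kappa_m\sin\varphi=(y'-\tfrac12y\cot\varphi)^2+m^2y^2.$$

For $m\ge5$ it follows that

$$\kappa_m\le\frac{1.11}m\Big(\sqrt{m^2+m+1}+\frac1{\sqrt2}\Big)^2\le\frac{1.11(m+1.28)^2}m\le1.11m+3.21\le2m-1.\qquad\square$$

### 4.2. Proof of Proposition 3.1

Let $\rho_0^2=\max\{\Gamma v(\mu_0),4\gamma^{-2}\Delta_{\mu_0}^2(f)\}$. If $\rho_0>2f_0$, truncation gives the result. Assume $\rho_0\le2f_0$.

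*Step 1: $f$ fits some $\mu\in\mathcal M$ with $\rho_\mu^2\le(1+\varepsilon)^6\rho_0^2$.* Shrink the window of $\mu_0$ about $0$ until the resulting model $(m,U)$ has $v=v(m,U)=\rho_0^2/\Gamma$. Some $P\in\mathcal P_m$ is within $\gamma\rho_0/2$ of $f$ on $U$. Note that $H=\log(1/v)\to\infty$.

Put $k=\lceil D_1H\rceil$, with $D_1$ so large that $2f_0$ times the bound in Lemma 4.2(ii) is at most $\sqrt v$. Let $D_2\ge1$ be another large constant. If $m>D_2k$, replace $(m,U)$ as follows.

- If $U=[-h_1,h_2]$ is two-sided, put $\Omega=(1+\varepsilon)m/\sqrt{h_1h_2}$ and take $(k,[-w,w])$, where $k=(1+\varepsilon)\Omega w$.
- If $U=[0,h]$, put $\Omega=(1+\varepsilon)m/\sqrt h$ and take $(k,[0,w])$, where $k=(1+\varepsilon)\Omega\sqrt w$.

In both cases $w\le|U|/D_2$, so (4.2) or (4.3) applies. By Lemma 4.2(ii), the approximation error grows by at most $\sqrt v=o(\rho_0)$. By (2.1), $v$ is multiplied by a factor in $[1,(1+\varepsilon)^4]$.

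Now round the order up to the grid, move the shape to a nearest point of the net, and take the longest grid window of that shape inside the current window. The approximation error does not grow. By the choice of $\delta$, the variance is multiplied by a factor in $[(1+\varepsilon)^{-1},(1+\varepsilon)^2]$. The resulting pair belongs to $\mathcal M$ if $D=3D_1D_2$, and $f$ fits it.

*Step 2: the selection.* The family $\mathcal M$ has $O(1)$ shapes and $O(\log\ell)$ orders. So $O(\log\ell)$ of its elements have $\log v$ in any given unit interval. Writing $u_\nu=|\log(v(\mu)/v(\nu))|$, we get for each $c>0$

$$\sum_{\nu\in\mathcal M}e^{-c(u_\nu+b)}=O(e^{-cb}\log\ell)=o(1).\tag{4.4}$$

Let $Z_\nu=(T_{\mu\nu}-\mathbf ET_{\mu\nu})/s_{\mu\nu}$, and put

$$S=\max_\nu s_{\mu\nu}(|Z_\nu|-t_{\mu\nu})_+,\qquad Z^*=\min\Big\{1,\max_\nu\frac{|Z_\nu|}{t_{\mu\nu}}\Big\},\qquad\bar\rho=\rho_\mu+\frac{2S}\varepsilon.$$

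By (4.4), $Z^*\to0$ in probability and hence in $L_p$. By (3.2), $s_{\mu\nu}\le\rho_\mu e^{u_\nu/2}$, so

$$\mathbf ES^p\le C\rho_\mu^p\sum_\nu e^{pu_\nu/2-t_{\mu\nu}^2/2}=o(\rho_\mu^p).$$

By (3.1), $|T_{\mu\nu}-f(0)|\le\lambda_{\mu\nu}+S$ for all $\nu$, and $\lambda_{\mu\mu}\le\varepsilon\rho_\mu$. Hence $B(\hat\mu)\le B(\mu)\le\varepsilon\bar\rho$. This implies $\rho_{\mu\hat\mu}\le\bar\rho$, and therefore

$$|T_{\hat\mu\hat\mu}-T_{\mu\hat\mu}|\le\varepsilon\bar\rho+(1+\tfrac\varepsilon2)\bar\rho,\qquad|T_{\mu\hat\mu}-f(0)|\le\tfrac\varepsilon2\bar\rho+Z^*\bar\rho+S.$$

Thus $\mathcal R(\hat f,f)\le(1+2\varepsilon+o(1))^2\rho_\mu^2\le(1+\varepsilon)^{10}\rho_0^2$. □

### 4.3. The auxiliary estimators

Fix a pair, use the notation (2.3), and drop the indices from $t,s,\rho$. The shape of $W$ is in $A^*$, and $|W|\ge c\min(|U|,|U'|)$. Consequently

$$\omega\ge cm\ \text{ if }|U|\le|U'|,\qquad\omega\ge ce^u\ \text{ if }|U'|\le C|U|.\tag{4.5}$$

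In all cases $c\le\omega\le m^2$ and $k\le\max(m,m')\le\min(M,D\ell)$. Since $v(\nu)\ge1/n$, we also have $H+u\le\ell$.

Put $j=k-1$. If $j\ge1$, then $j$ violates one of the conditions (2.4). In either case

$$2j\log\frac{j^q}{C_1\omega}\le H.\tag{4.6}$$

If $k>m$, then $j$ violates the second condition. Together with $H\le\ell-u$, this gives the main inequality

$$(2k-1)u\le\ell-2j\log\frac{j^q}{C_1\omega}\qquad(k>m).\tag{4.7}$$

For $q=1$, since $2j\log(x/j)\le x$, it implies

$$(2k-1)u\le\ell+C_1\omega\qquad(k>m).\tag{4.8}$$

By (4.6) and $m\le DH$, we have $k\le CH^2$. On the other hand $n|W|=\omega e^H\ge ce^H$ and $H\to\infty$. So Lemma 4.1 applies, and for the shape $a$ of $W$,

$$s^2/v\le(1+\varepsilon+o(1))\,\kappa_k(a)/\omega.\tag{4.9}$$

If $f$ fits $\mu$ or $\nu$, then (2.4) and Lemma 4.2(i) give $\Delta_{k,W}(f)\le\gamma\rho+\sqrt v$. The bias is therefore at most $(1+C_2)(\gamma\rho+\sqrt v)\le\varepsilon\rho/2$. For $\mu=\nu$ we have $t^2s^2\le2bv=o(\rho^2)$. This proves (3.1).

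It remains to verify (3.2), that is, $t^2s^2/v\le\Gamma$. Put $\bar M=\min(M,\ell/\log\ell)$. The remainder terms will be covered by the estimate

$$\frac{k^q}\omega\big(b+\log(e+\omega)\big)=o(\bar M^{q-1}\ell).\tag{4.10}$$

To prove it, suppose first that $j^q\le C_1\omega\sqrt\ell$. Then the left side is $O(\sqrt\ell\log\ell)$. Otherwise (4.6) gives $j\le\ell/\log\ell$, so $k\le2\bar M$ and the left side is $O(\bar M^qb)$. Finally, $\bar Mb=o(\ell)$.

### 4.4. Sufficiency in Theorems 3.1 and 3.2

In Theorem 3.2 the maximum is attained at some $m\le\bar M$, because $\ell-4m\log m<0$ for $m>\ell/\log\ell$. Taking $m=\lceil\bar M/10\rceil$ then shows that $\Gamma_n\asymp\bar M\ell$. For $m\sim x\ell/\log\ell$, the maximized expression is $(\frac12x(1-4x)+o(1))\ell^2/\log\ell$. It is largest at $x=1/8$, which gives the constant $1/32$.

In both theorems, therefore, $\Gamma_n\asymp\bar M^{q-1}\ell$. Also $\kappa_k(a)\le Ck^q$. By (4.9) and (4.10), the term $b$ in $t^2$ contributes $o(\Gamma_n)$ to $t^2s^2/v$. We claim that

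$$u\,\kappa_k(a)/\omega\le(1+o(1))\,\Gamma_n/p.\tag{4.11}$$

If $W\ne U$, one arm of $U'$ is shorter than the corresponding arm of $U$. As all windows are of the same kind, $|U'|\le C|U|$. By (4.5), $u\le C\log(e+\omega)$, and (4.10) gives (4.11).

If $W=U$, then $\omega=\kappa_m(a)\ge1$. For $k\le m$, the left side of (4.11) is at most $u\le\ell\le\Gamma_n/p$. Now let $k>m$.

In Theorem 3.1, Lemma 4.3 gives $c(\bar A,M)=c(A,M)$. By (4.8),

$$\frac{u\kappa_k(a)}\omega\le\frac{\kappa_k(a)}{2k-1}(\ell+C_1)\le c(A,M)(\ell+C_1).$$

In Theorem 3.2, use (4.7) and $k\log k-j\log j\le k$:

$$\frac{uk^2}\omega\le\frac{k^2}{(2k-1)\omega}(\ell-4k\log k)+C\frac{k^2}\omega\log(e+\omega)\le\frac{\Gamma_n}p+o(\Gamma_n).$$

This proves (4.11). So (3.2) holds with $\Gamma=(1+\varepsilon)^3\Gamma_n$. Since $\varepsilon$ is arbitrary, Proposition 3.1 gives sufficiency. The criterion for $c(A,M)=1$ is Lemma 4.3. □

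### 4.5. Sufficiency in Theorem 3.3

Here $q=1$. We first show that $t^2k/\omega\le C\ell$. The term $b$, and the whole case $|U'|\le|U|$, are covered by (4.5) and (4.10). If $|U|\le|U'|$ and $k\le m$, then $k/\omega\le C$. If $k>m$, use (4.8).

Since $s^2/v\le2k^2/\omega$, we obtain

$$t^2s^2/v\le Ck\ell\le C\min(M,\ell)\,\ell.\tag{4.12}$$

This proves sufficiency in (i). Part (ii) requires a better auxiliary estimator for some pairs.

**Lemma 4.4.** *Let $U=[-h_1,h_2]$ have shape in $[a_0,1/2]$. Let $v=v(m,U)$ and $H=\log(1/v)$, and suppose $m\asymp H\asymp\ell$. There are weights $\alpha_i$, supported in $W=[0,h_2]$, such that*

$$\sum\alpha_i^2\le\big((1+\varepsilon)^5+o(1)\big)Hv,\qquad\sum|\alpha_i|\le C_2+1,$$

$$\Big|\sum\alpha_iP(X_i)-P(0)\Big|\le\sqrt v\,\sup_U|P|\qquad(P\in\mathcal P_m).$$

**Proof.** Put $d=\min\{h_1,H\sqrt{h_1h_2}/(\pi m)\}$, so that $d\asymp|U|$. Define

$$G(\zeta)=\operatorname{Re}\int_0^\zeta\sqrt{\frac{s+d}{(s+h_1)\,s\,(s-h_2)}}\;ds.$$

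The root is analytic off the slits $[-h_1,-d]$ and $W$, and behaves like $1/s$ at infinity. The first slit is absent if $d=h_1$.

On the slits the root is imaginary. Hence $G$ is single-valued and continuous, harmonic off the slits, and constant on each of them. It vanishes on $W$ and equals $\log|\zeta|+O(1)$ at infinity. Since $h_1\le h_2$, we have $(h_1-x)(h_2+x)\le h_1h_2$ for $x\ge0$. So if $d<h_1$, the value of $G$ on the first slit is

$$\int_0^d\sqrt{\frac{d-x}{(h_1-x)\,x\,(h_2+x)}}\;dx\ge\frac{\pi d}{2\sqrt{h_1h_2}}=\frac H{2m}.$$

Equip $\mathcal P_m$ with the norm $\|P\|_*=\max\{\sup_W|P|,\sqrt v\sup_U|P|\}$. If $\|P\|_*\le1$, the maximum principle applied to $\log|P|-mG$ gives $|P|\le e^{mG}$ everywhere. Substituting $s=r^2$, we find for $|\zeta|^2\le4w$, with $w$ a small constant multiple of $d$,

$$G(\zeta^2)\le2\bigg|\operatorname{Im}\int_0^\zeta\sqrt{\frac{r^2+d}{(r^2+h_1)(h_2-r^2)}}\;dr\bigg|\le2(1+\varepsilon)\sqrt{\frac d{h_1h_2}}\;|\operatorname{Im}\zeta|.$$

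Take $\Omega=(1+\varepsilon)m\sqrt{d/(h_1h_2)}$ and $k'=\lceil(1+\varepsilon)\Omega\sqrt w\rceil\asymp\ell$. Lemma 4.2(ii) gives $\Delta_{k',[0,w]}(P)\le n^{-c}\|P\|_*$.

Let $\alpha^0$ be the weights of $T_{k',[0,w]}$. Lemma 4.1 applies because $nw\ge ce^H$. The variance is at most $1+\varepsilon+o(1)$ times

$$\frac{k'^2}{nw}\sim(1+\varepsilon)^4\frac{m^2d}{nh_1h_2}\le(1+\varepsilon)^4\frac{Hm}{\pi n\sqrt{h_1h_2}}\sim(1+\varepsilon)^4Hv.$$

The functional $e(P)=\sum\alpha_i^0P(X_i)-P(0)$ satisfies $|e(P)|\le n^{-c}\|P\|_*$. By the Hahn–Banach theorem, $e=e_1+e_2$ with

$$|e_1(P)|\le n^{-c}\sup_W|P|,\qquad|e_2(P)|\le n^{-c}\sqrt v\sup_U|P|.$$

By (4.1), $e_1(P)=\sum_{X_i\in W}\alpha_i^1P(X_i)$ for some weights of Euclidean norm at most $2mn^{-c}(n|W|)^{-1/2}$. This norm is $o(\sqrt v)$, and $\sum|\alpha_i^1|=o(1)$. Take $\alpha=\alpha^0-\alpha^1$. □

Call a pair *critical* if $t^2s^2/v>p\ell^2/4$ for the estimator of Section 2.4. We show that critical pairs satisfy the conditions of Lemma 4.4.

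By (4.12), a critical pair has $k\asymp\ell$. Then (4.6) gives $\omega\ge ck$, so $s^2/v\le C\ell$ and hence $u\ge c\ell$. Also $t^2\le C\ell$ forces $k^2/\omega\ge c\ell$, so $\omega\le C\ell$. Now (4.8) excludes $k>m$. Thus $k\le m\le DH$, and $m\asymp H\asymp\ell$.

Moreover, $|U'|/|U|\ge e^u/m^2\to\infty$. We cannot have $W=U$, since then $s^2\le2v$. It follows that $U'$ is one-sided, $U$ is two-sided, and $W$ is the right arm of $U$.

For critical pairs, redefine $T_{\mu\nu}$ by the weights of Lemma 4.4. To check the bias, we claim that if $f$ fits $\mu$ or $\nu$, then some $P\in\mathcal P_m$ satisfies

$$\sup_W|f-P|\le\gamma\rho+\sqrt v,\qquad\sup_U|P|\le C.$$

For $\mu$ this is immediate. For $\nu$, note that $\omega e^{-u}\le n^{-c}$ and $v\ge1/n$. So Lemma 4.2(i) provides an approximant on $W$ of bounded order, and such a polynomial stays bounded on $U$.

The bias is therefore at most $(2+C_2)\gamma\rho+C\sqrt v\le\varepsilon\rho/2$, and (3.1) still holds. Since $uH\le\ell^2/4$, the new estimator satisfies

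$$t^2s^2/v\le\big((1+\varepsilon)^6+o(1)\big)\,p\ell^2/4.$$

So (3.2) holds for all pairs with $\Gamma=(1+\varepsilon)^7p\ell^2/4$, and Proposition 3.1 applies. □

### 4.6. Necessity

We use the two-point argument of Lepski (1990) and Brown and Low (1996) in the following form.

**Lemma 4.5.** *Let $\Delta_\mu(f)=\Delta_\nu(g)=0$ and $d=|f(0)-g(0)|>0$. Suppose that*

$$u=\log\frac{v(\mu)}{v(\nu)}\to\infty,\qquad\sum_i(f-g)^2(X_i)\le(1-\varepsilon)pu.$$

*If $\mathcal R(\hat f,f)\le\Lambda v(\mu)$ and $\mathcal R(\hat f,g)\le\Lambda v(\nu)$, then $\Lambda\ge(1-o(1))\,d^2/v(\mu)$.*

**Proof.** We may assume $\Lambda\le d^2/v(\mu)$. Fix $\eta\in(0,1)$ and let $E=\{|\hat f-g(0)|\ge\eta d\}$. By Markov's inequality, $\mathbf P_g(E)\le\eta^{-p}e^{-pu/2}$.

Under $\mathbf P_f$, the variable $\log(d\mathbf P_f/d\mathbf P_g)$ is normal, with mean at most $(1-\varepsilon)pu/2$ and variance at most $pu$. Hence

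$$\mathbf P_f(E)\le e^{(1-\varepsilon/2)pu/2}\,\mathbf P_g(E)+o(1)=o(1).$$

So $\mathcal R(\hat f,f)\ge(1-\eta-o(1))^2d^2$, and $\eta$ is arbitrary. □

Fix $h^*>0$ such that every interval of length $h^*$ with shape in $A$ lies in the observation interval.

*Theorems 3.1 and 3.2.* For Theorem 3.1, choose $a\in A$ and a bounded $m\le M$ with $\kappa_m(a)/(2m-1)\ge(1-\varepsilon)c(A,M)$. For Theorem 3.2, take $a=0$ and the maximizing $m$. In both cases $m=o(\ell)$ and $\ell-4m\log m\ge c\ell$; in the second case this follows from $m\le\bar M$ and $\Gamma_n\asymp\bar M\ell$. Write $\kappa=\kappa_m(a)$, and put

$$u=(1-\varepsilon)\frac{\ell-4m\log m}{2m-1}\to\infty,\qquad\tau=(1-2\varepsilon)pu.$$

Let $V\supset U$ be the windows of shape $a$ with lengths $h^*$ and $h^*e^{-u}/\kappa$. Then $N=n|U|\ge cn^\varepsilon/\ell^2$. Let $K$ be the reproducing kernel of $\mathcal P_m$ on $U$ at $0$, so that $K(0)=\|K\|^2=\kappa$. Set

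$$g=\sqrt{\frac\tau{N\kappa}}\;K\,\mathbf 1_V,\qquad f=g\,\mathbf 1_{V\setminus U},\qquad\mu=(1,U),\qquad\nu=(m,V).$$

We have $v(\mu)/v(\nu)=e^u$ and, by (4.1), $\sum(f-g)^2(X_i)\sim\tau$. Furthermore $|g|\le m\sqrt{\tau/N}\,(4\kappa e^u)^{m-1}$. As $\kappa\le m^2$,

$$2\log\sup|g|\le(2m-1)u+4m\log m-\ell+O(m+\log\ell)\to-\infty.$$

So $f,g\in\mathcal F$. Finally, $d^2/v(\mu)=\tau\kappa\ge(1-4\varepsilon-o(1))\Gamma_n$, and Lemma 4.5 gives necessity.

If no bound on $|f|$ is imposed and $M=\infty$, use the same construction with $m=\lfloor n^{1/10}\rfloor$ and $e^u=n^{3/10}$. Then $N\ge h^*\sqrt n$ and $\tau\kappa\ge cn^{1/10}\ell$. This proves the claim in Discussion 3.2.

*Theorem 3.3*(i). Let $U$ be a two-sided window with shape in $A$ and length $n^{-1/2}$. Let $W$ be its right arm, $N=n|W|$, and $m=\min(M,\lfloor c_0\ell\rfloor)$. With $K$ the reproducing kernel of $\mathcal P_m$ on $W$ at $0$, put $f=\sqrt{\tau/N}\,m^{-1}K\mathbf 1_U$, where

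$$\tau=(1-2\varepsilon)p\ell/2,\qquad g=f\,\mathbf 1(x<0),\qquad\mu=(m,U),\qquad\nu=(1,[0,h^*]).\tag{4.13}$$

For a small constant $c_0$, we have $|f|\le m\sqrt{\tau/N}\,(4/a_0)^m\to0$. Also $u\ge\ell/2-C$ and $\sum(f-g)^2(X_i)\sim\tau$. Since $d^2=\tau m^2/N$ and $v(\mu)\le Cm/N$, Lemma 4.5 gives the lower bound $cm\ell$.

*Theorem 3.3*(ii). For $\vartheta\ge1$ define

$$\Phi(x)=\frac{\sinh\pi\vartheta}{2\pi\vartheta}\int_{-1}^1e^{isx}\Big(\frac{1+s}{1-s}\Big)^{i\vartheta}ds.$$

This entire function is real on the real line. The beta integral gives $\Phi(0)=1$, and clearly $|\Phi(\zeta)|\le e^{\pi\vartheta+|\operatorname{Im}\zeta|}$.

The factor $\psi(s)=((1+s)/(1-s))^{i\vartheta}$ satisfies $((1-s^2)\psi)'=(2i\vartheta-2s)\psi$. Integration by parts then shows that $y=x\Phi$ solves the Coulomb wave equation

$$y''+(1+2\vartheta/x)\,y=0.$$

For $x>0$, let $\mathcal E=y'^2+(1+2\vartheta/x)y^2$. Then $\mathcal E\ge0$, $\mathcal E(0+)=1$ and $\mathcal E'=-2\vartheta\Phi^2$. Hence

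$$\int_0^\infty\Phi^2\le\frac1{2\vartheta}.\tag{4.14}$$

Since $|y|,|y'|\le1$, we also have $|\Phi|\le\min(1,1/x)$ and $|\Phi'|\le2/x$ for $x>0$. The identity $(x^2\Phi')'=-x(x+2\vartheta)\Phi$ gives $|\Phi'|\le\vartheta+1$ on $[0,1]$. So $\Phi^2$ has total variation $O(\vartheta)$ on $[0,\infty)$.

With $\tau$ as in (4.13), choose

$$\Omega=\sqrt n,\quad\pi\vartheta=\frac{(1-\varepsilon)\ell}4,\quad m=\min(M,\lceil\ell^2\rceil),\quad w=\frac m{(1+\varepsilon)\Omega},\quad\beta^2=\frac{2\vartheta\tau\Omega}n.$$

By Lemma 4.2(ii), some $P\in\mathcal P_m$ approximates $\Phi(\Omega x)$ on $U=[-w,w]$ with error at most $Ce^{\pi\vartheta-cm}$. This is smaller than every power of $1/n$, because $m/\ell\to\infty$. Put $f=\beta P\mathbf 1_U$, and define $g,\mu,\nu$ by (4.13).

Then $\sup|f|=O(\ell n^{-\varepsilon/4})$, so $f,g\in\mathcal F$. By (4.14) and the bound on the variation,

$$\sum_i(f-g)^2(X_i)\le\beta^2\Big(\frac n{2\vartheta\Omega}+O(\vartheta)\Big)+o(1)=\tau+o(1).$$

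By (2.1), $v(\mu)\sim(1+\varepsilon)\Omega/(\pi n)$, so $u=\ell/2+O(1)$. Lemma 4.5 applies, with

$$\frac{d^2}{v(\mu)}\sim\frac{2\pi\vartheta\tau}{1+\varepsilon}=\frac{(1-\varepsilon)(1-2\varepsilon)}{1+\varepsilon}\cdot\frac p4\,\ell^2.$$

Letting $\varepsilon\to0$ completes the proof. □
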